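\documentclass[12pt]{amsart}

\usepackage[round]{natbib}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\p}{\partial}
\newcommand{\es}{\emptyset}
\newcommand{\la}{\lambda}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\rd}{\mathrm d}
\newcommand{\rL}{\mathrm L}

\begin{document}

\title[Walsh functions and the Hodge-Shapley value]
{Walsh functions and a short proof of Lim's characterization of the Hodge-Shapley value}
\author{Claude}
\date{Autonomous unpublished manuscript}

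\begin{abstract}
Lim extended the Shapley value of a finite coalition game to every coalition by accumulating marginal contributions along the simple random walk on coalitions. He proved that this extension is the only allocation that vanishes at the empty coalition and satisfies five properties: efficiency, linearity, symmetry, null-player and reflection.

We give a short, self-contained proof of this theorem. In the basis of Walsh functions, the random walk is evaluated by one telescoping sum, and the five properties determine each coefficient of the allocation separately. The proof needs no induction, no path reversal and no Poisson's equation, and it also gives uniqueness on each fixed player set. Separately, we obtain Lim's Poisson's equation for reversible walks on finite connected networks from a standard optional stopping argument.
\end{abstract}

\maketitle

\section{Introduction}

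The value of \citet{shapley1953value} has two descriptions. It is the only way to divide the worth of the grand coalition that obeys four axioms, and it is the expected marginal contribution of a player when the players arrive in random order. Shapley's uniqueness proof is short because he chose a suitable basis of games, the unanimity games, on which the axioms force an equal split.

Both descriptions have been extended to partial coalitions. \citet{stern2019hodge} decomposed a game into one component for each player by solving a Poisson's equation on the hypercube. \citet{lim2021hodge, lim2022cooperative} identified these components with expected contributions along a random walk in which players may enter and leave, and characterized the resulting value $\Phi$ by five properties. In these works, uniqueness is proved by a double induction. The passage from the random walk to the five properties rests on a transition formula, which is obtained by reversing sample paths.

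The aim of this paper is to prove Lim's characterization \citep[Theorem 4.1]{lim2022cooperative}, including the random walk representation, in the manner of Shapley. We replace the unanimity games by the games that pay one unit when an odd number of members of a given set $A$ are present. In such a game, a move by any member of $A$ has the same effect, whether that member enters or leaves. The random walk therefore splits the worth of every coalition equally among the members of $A$.

The same basis explains the reflection property. A player is null in a game exactly when she belongs to \emph{none} of the sets in its expansion. Her payoff has the reflection property exactly when she belongs to \emph{all} of the sets in its expansion. Existence and uniqueness then follow by comparing coefficients. The basis itself is the classical Walsh basis, and its earlier uses are credited in Remark \ref{rem:walsh}. Our contribution is its application to the path integral and to the five properties.

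Section \ref{sec:review} recalls the value $\Phi$, and Section \ref{sec:walsh} computes it. Section \ref{sec:char} states the characterization and compares its proofs. Section \ref{sec:network}, on which nothing else depends, treats general networks. Section \ref{sec:conclusion} concludes, and Section \ref{sec:proof} proves the characterization. The whole argument consists of Lemma \ref{lem:basis}, Theorem \ref{thm:formula} and Section \ref{sec:proof}.

\section{Review of the random coalition process and the value $\Phi$}\label{sec:review}

Let $N$ be a set of $n \ge 1$ players, and let
\[
\cG_N = \{ v : 2^N \to \R \mid v(\es) = 0 \}
\]
be the space of coalition games. We write $S \sd i$ for the coalition obtained from $S$ by adding $i$ if $i \notin S$ and removing $i$ if $i \in S$. The marginal contribution of player $i$ to a move of player $j$ is
\[
\p_i v(S, S \sd j) := \one_{\{j = i\}} \big( v(S \sd i) - v(S) \big).
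\]
Player $i$ is \emph{null} in $v$ if $\p_i v \equiv 0$. We denote by $S^{ij}$ the image of $S$ under the transposition of $i$ and $j$, and put $v^{ij}(S) := v(S^{ij})$. The restriction of $v$ to the subsets of $N \setminus \{i\}$ is denoted by $v_{-i}$.

Let $J_1, J_2, \dots$ be independent and uniformly distributed in $N$. The random coalition process is given by $X_0 = \es$ and $X_t = X_{t-1} \sd J_t$. With $\tau_T := \min\{ t \ge 1 : X_t = T\}$, Lim's value is the average path integral
\begin{equation}\label{value}
\Phi_i(v,T) := \E \bigg[ \sum_{t=1}^{\tau_T} \p_i v (X_{t-1}, X_t) \bigg], \qquad v \in \cG_N,\ T \subseteq N.
\end{equation}

As for any irreducible Markov chain on a finite set, there are $m \ge 1$ and $\varepsilon > 0$ such that, from every state, $T$ is visited in one of the next $m$ steps with probability at least $\varepsilon$. Hence $\cP(\tau_T > km) \le (1-\varepsilon)^k$ and $\E[\tau_T] < \infty$. Since the summands are bounded, \eqref{value} is well defined, is linear in $v$, and may be computed term by term.

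\section{Evaluation of the value $\Phi$ via Walsh games}\label{sec:walsh}

For nonempty $A \subseteq N$, define the \emph{Walsh game} $w_A \in \cG_N$ by
\[
w_A(S) := \begin{cases} 1 & \text{if } |A \cap S| \text{ is odd}, \\ 0 & \text{if } |A \cap S| \text{ is even}. \end{cases}
\]

\begin{lemma}\label{lem:basis}
Every $v \in \cG_N$ has a unique expansion $v = \sum_A c_A(v)\, w_A$ over the nonempty sets $A \subseteq N$. Moreover, for $i, j \in N$:
\begin{enumerate}
\item[(a)] $i$ is null in $v$ if and only if $c_A(v) = 0$ whenever $i \in A$;
\item[(b)] $v(S) + v(S \sd i)$ is independent of $S$ if and only if $c_A(v) = 0$ whenever $i \notin A$;
\item[(c)] $w_A^{ij} = w_{A^{ij}}$ and $c_A(v^{ij}) = c_{A^{ij}}(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the $2^n$ Walsh functions $\chi_A(S) := (-1)^{|A \cap S|}$, including $\chi_\es = 1$. Replacing $S$ by $S \sd i$ changes the sign of $\chi_A(S)$ exactly when $i \in A$. If $A \ne B$, we take $i$ in just one of the two sets and see that $\sum_S \chi_A(S) \chi_B(S) = 0$. So the $\chi_A$ are an orthogonal basis of the functions on $2^N$. Since $w_A = (1 - \chi_A)/2$, the Walsh games together with the constant $1$ are also a basis. The coefficient of $1$ in this basis is the value at $\es$, which is zero for a game. This gives the expansion.

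The same sign rule yields
\begin{align}
v(S \sd i) - v(S) &= \sum_{A \ni i} c_A(v) \chi_A(S), \label{difference} \\
v(S \sd i) + v(S) &= \sum_{A} c_A(v) - \sum_{A \not\ni i} c_A(v) \chi_A(S), \nonumber
\end{align}
with all sums over nonempty $A$. Now (a) and (b) follow from the linear independence of the Walsh functions, and (c) follows from $|A \cap S^{ij}| = |A^{ij} \cap S|$.
\end{proof}

\begin{theorem}\label{thm:formula}
For all $v \in \cG_N$, $i \in N$ and $T \subseteq N$, the value \eqref{value} equals
\begin{equation}\label{formula}
\Phi_i(v,T) = \sum_{A \ni i} \frac{c_A(v)}{|A|}\, w_A(T).
\end{equation}
\end{theorem}

\begin{proof}
By linearity we may take $v = w_A$. A player outside $A$ is null and receives $0$. For $i \in A$, \eqref{difference} gives $\p_i w_A(X_{t-1},X_t) = \one_{\{J_t = i\}} \chi_A(X_{t-1})$. The state $X_{t-1}$ and the event $\{\tau_T \ge t\}$ are determined by $J_1, \dots, J_{t-1}$, and $J_t$ is independent of these. Hence
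\[
\Phi_i(w_A,T) = \frac1n \sum_{t \ge 1} \E \big[ \one_{\{\tau_T \ge t\}}\, \chi_A(X_{t-1}) \big],
\]
which is the same number for all $i \in A$. The total payoff telescopes:
\[
\sum_{i \in N} \Phi_i(w_A,T) = \E \bigg[ \sum_{t=1}^{\tau_T} \big( w_A(X_t) - w_A(X_{t-1}) \big) \bigg] = w_A(T).
\]
So each member of $A$ receives $w_A(T)/|A|$.
\end{proof}

The Shapley value $\phi$ also divides $w_A(N)$ equally among the members of $A$, since they are symmetric and the other players are null. By linearity we recover the identity $\Phi_i(v,N) = \phi_i(v)$ of \citet[Theorem 3.1]{lim2022cooperative}.

\begin{example}[Glove game]
On $N = \{1,2,3\}$, let $v$ equal $1$ at $\{1,2\}$, $\{1,3\}$ and $N$, and $0$ elsewhere. Omitting braces in subscripts, we have
\[
v = \tfrac14 \big( 3w_1 + w_2 + w_3 + w_{23} - w_{12} - w_{13} - w_{123} \big).
\]
Then \eqref{formula} gives
\[
\Phi_1(v,\cdot) = \tfrac34 w_1 - \tfrac18 w_{12} - \tfrac18 w_{13} - \tfrac1{12} w_{123}.
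\]
Its values at $\{1\}$, $\{2\}$, $\{1,2\}$, $\{2,3\}$ and $N$ are $\frac5{12}$, $-\frac5{24}$, $\frac58$, $-\frac14$ and $\frac23$. They agree with the tables of \citet{stern2019hodge} and \citet{lim2022cooperative}.
\end{example}

\begin{remark}[Walsh functions in game theory]\label{rem:walsh}
Lemma \ref{lem:basis} is standard Fourier analysis on the hypercube; see \citet{odonnell2014analysis}, and \citet{grabisch2015bases} for bases of set functions. The method of expanding a game and splitting each basis game equally is due to \citet{shapley1953value}. At $T = N$, the right side of \eqref{formula} is the known expression for the Shapley value in terms of the Fourier coefficients of odd order; see \citet{fumagalli2026odd} and the references there.

The Walsh functions are eigenfunctions of the hypercube Laplacian, and the right side of \eqref{formula} is the spectral form of the component games that \citet[Theorem 3.11]{stern2019hodge} computed with a Green's function. \citet{lin2026priority} use an analogous diagonalization to compute Hodge potentials of noncooperative games. None of these results is assumed in our proofs.
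\end{remark}

\section{Lim's characterization of the value $\Phi$}\label{sec:char}

Player sets now range over the finite subsets of a countably infinite universe; for the empty player set there is nothing to allocate. An \emph{allocation map} on $N$ is a map
\[
\Psi = (\Psi_i)_{i \in N} : \cG_N \times 2^N \to \R^N \quad \text{with} \quad \Psi(v,\es) = \mathbf 0.
\]
Thus $\Psi_i v := \Psi_i(v,\cdot)$ is itself a game. Lim's five properties are the following, each required for all $v \in \cG_N$ and $i \in N$.
\medskip

\noindent{\bf A1} (efficiency): $\sum_{j \in N} \Psi_j v = v$.
\smallskip

\noindent{\bf A2} (linearity): The map $v \mapsto \Psi_i v$ is linear.
\smallskip

\noindent{\bf A3} (symmetry): $\Psi_i(v^{ij}, S^{ij}) = \Psi_j(v,S)$ for all $j \in N$ and $S \subseteq N$.
\smallskip

\noindent{\bf A4} (null-player): If $i$ is null in $v$, then for all $j \in N \setminus \{i\}$ and $S \subseteq N \setminus \{i\}$,
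\[
\Psi_j(v, S \cup \{i\}) = \Psi_j(v,S) = \Psi_j(v_{-i},S).
\]

\noindent{\bf A5} (reflection): For all $S, T \subseteq N \setminus \{i\}$,
\[
\Psi_i(v, T \cup \{i\}) - \Psi_i(v, S \cup \{i\}) = -\big( \Psi_i(v,T) - \Psi_i(v,S) \big).
\]

The first equality in A4 says that $i$ is null in $\Psi_j v$, which is the condition in Lemma \ref{lem:basis}(a). After rearranging, A5 says that $\Psi_i v(S) + \Psi_i v(S \sd i)$ is independent of $S$, which is the condition in Lemma \ref{lem:basis}(b).

\begin{theorem}\label{thm:main}
There is exactly one family of allocation maps, one for each player set $N$, that satisfies {\bf A1--A5}. It is the average path integral $\Phi$ in \eqref{value}.

Moreover, for each fixed $N$, the map $\Phi$ is the only allocation map on $N$ that satisfies {\bf A1}, {\bf A2}, {\bf A3}, {\bf A5} and the first equality in {\bf A4}.
\end{theorem}

The first part is Theorem 4.1 of \citet{lim2022cooperative}. The second part shows that the comparison with $v_{-i}$ in A4, which is the only link between different player sets, follows from the remaining properties.

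\begin{remark}[Comparison with Lim's proofs]
The earlier proofs known to us are those of \citet{lim2021hodge, lim2022cooperative}. For uniqueness, both use induction on the number of players, through $v_{-i}$, to reduce the problem to the pure bargaining game. They then center the payoffs of that game and determine them by a second induction on coalition size. In Section \ref{sec:proof} the equations for different Walsh coefficients are uncoupled, so neither induction is needed.

For existence and the representation \eqref{value}, \citet{lim2022cooperative} takes three steps. He proves a transition formula by cutting paths into four pieces and reversing them, deduces a Poisson's equation, and verifies A1--A5 for its solution. \citet{lim2021hodge} checks the properties on the path integral itself, using a transition formula, a comparison of the walks on two hypercubes, and several bijections between paths. Here Theorem \ref{thm:formula} takes the place of these arguments, and the five properties are read from \eqref{formula}.
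\end{remark}

\section{General networks and Poisson's equation}\label{sec:network}

The Poisson's equation of \citet[Theorem 7.1]{lim2022cooperative} is not needed for Theorem \ref{thm:main}, but it holds well beyond the hypercube. We record that it follows from the standard optional stopping argument for Markov chains, if one starts from the equation instead of the path integral.

Consider a connected graph on a finite set $\cV$ of at least two states, with edge weights $\la(S,T) = \la(T,S) > 0$ for adjacent states $S \sim T$. An \emph{edge flow} is a function on ordered adjacent pairs with $f(T,S) = -f(S,T)$. For a function $u$ on $\cV$ and an edge flow $f$, put
\[
\rd u(S,T) := u(T) - u(S), \qquad \rd^* f(S) := \sum_{T \sim S} \la(T,S) f(T,S), \qquad \rL := \rd^* \rd.
\]
Then $\rd^*$ is the adjoint of $\rd$, for the standard inner product on functions and the $\la$-weighted inner product on flows, with each edge counted once. Let $(X_t)$ be the Markov chain with transition probabilities $p_{S,T} = \la(S,T)/\Lambda_S$, where $\Lambda_S := \sum_{U \sim S} \la(S,U)$. With $\tau_T$ as before, define
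\[
\Phi_f^S(T) := \E \bigg[ \sum_{t=1}^{\tau_T} f(X_{t-1},X_t) \ \bigg| \ X_0 = S \bigg].
\]

\begin{theorem}[\citet{lim2022cooperative}]\label{thm:poisson}
In this setting, for every edge flow $f$ and every $O \in \cV$, the function $\Phi^O_f$ is the unique solution $u$ of
\[
\rL u = \rd^* f, \qquad u(O) = 0.
\]
Moreover, $\Phi_f^S(T) = u(T) - u(S)$ for all $S,T \in \cV$.
\end{theorem}

\begin{proof}
A solution exists: choose $u$ so that $\rd u$ is the orthogonal projection of $f$ onto the range of $\rd$, and subtract the constant $u(O)$. Let $u$ be any solution, and put $g := f - \rd u$. Then $\rd^* g = 0$, so at every state $U$,
\[
\sum_{W \sim U} p_{U,W}\, g(U,W) = -\rd^* g(U) / \Lambda_U = 0.
\]
Since $\{\tau_T \ge t\}$ is determined by $X_0, \dots, X_{t-1}$, each term $\one_{\{\tau_T \ge t\}}\, g(X_{t-1},X_t)$ has mean zero. As $\E[\tau_T] < \infty$, we may sum over $t$ and obtain $\Phi^S_g(T) = 0$. The path integral of $\rd u$ telescopes, so $\Phi^S_f(T) = u(T) - u(S)$. Taking $S = O$ shows that $u = \Phi^O_f$.
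\end{proof}

Lim's transition formula $\Phi^S_f(T) + \Phi^T_f(U) = \Phi^S_f(U)$ is an immediate consequence.

\section{Conclusion}\label{sec:conclusion}

Walsh games do for the value $\Phi$ what unanimity games do for the Shapley value. On each of them, the random coalition process and the five properties lead to the same equal split, at all coalitions at once. This argument relies on the hypercube and on the uniform choice of the moving player. On other finite connected weighted networks, Theorem \ref{thm:poisson} still evaluates the path integral, but we claim no characterization there.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Existence]
We check A1--A5 for $\Phi$, using \eqref{formula}. This formula vanishes at $T = \es$ and is linear in $v$, so $\Phi$ is an allocation map satisfying A2. Summing over $i$ counts each set $A$ exactly $|A|$ times, which gives A1. Only sets containing $i$ occur in $\Phi_i v$, so Lemma \ref{lem:basis}(b) gives A5. Since $i \in A$ if and only if $j \in A^{ij}$, Lemma \ref{lem:basis}(c) gives A3:
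\[
\Phi_i(v^{ij}, S^{ij}) = \sum_{A \ni i} \frac{c_{A^{ij}}(v)}{|A^{ij}|}\, w_{A^{ij}}(S) = \Phi_j(v,S).
\]
For A4, let $i$ be null in $v$. By Lemma \ref{lem:basis}(a), only sets $A \subseteq N \setminus \{i\}$ occur in the expansion of $v$. For these sets $w_A(S \cup \{i\}) = w_A(S)$, and restricting the expansion to $2^{N \setminus \{i\}}$ shows that $c_A(v_{-i}) = c_A(v)$. By \eqref{formula}, these two facts give the two equalities in A4.
\end{proof}

\begin{proof}[Uniqueness]
Fix $N$, and let $\Psi$ be an allocation map on $N$ satisfying A1, A2, A3, A5 and the first equality in A4. By A2 and Lemma \ref{lem:basis}, it suffices to determine, for each pair of nonempty sets $A, B \subseteq N$, the numbers
\[
x_i := c_B(\Psi_i w_A), \qquad i \in N.
\]
By A1, their sum is $c_B(w_A) = \one_{\{B = A\}}$.

Suppose that $B \not\subseteq A$, and choose $k \in B \setminus A$. Player $k$ is null in $w_A$, hence by A4 in $\Psi_i w_A$ for every $i \ne k$. Lemma \ref{lem:basis}(a) gives $x_i = 0$ for $i \ne k$. The sum is zero, so $x_k = 0$ as well.

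Suppose that $B \subseteq A$. For $i \notin B$, A5 and Lemma \ref{lem:basis}(b) give $x_i = 0$. For $i,j \in B$, the transposition of $i$ and $j$ fixes both $A$ and $B$. So A3 gives $\Psi_j w_A = (\Psi_i w_A)^{ij}$, and Lemma \ref{lem:basis}(c) gives $x_j = x_i$. Therefore $x_i = \one_{\{B=A\}}/|B|$ for $i \in B$.

In both cases all the $x_i$ are determined. Since $\Phi$ has the same properties, $\Psi = \Phi$.
\end{proof}

\end{document}
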